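# NONEXPANSIVE FORWARD STEPS FOR VARIATIONAL INCLUSIONS AND SCALING PROBLEMS ON SYMMETRIC AND PINCHED HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Forward-backward and viscosity methods on Hadamard manifolds are often analysed under the assumption that the forward step $x\mapsto\exp_x(-\lambda Ax)$ is nonexpansive. When the manifold is symmetric or has pinched negative curvature, we show that a bounded vector field has this property for some $\lambda>0$ if and only if it satisfies a cocoercivity inequality with one curvature term. On symmetric spaces, this inequality with constant $L$ gives nonexpansivity for $\lambda L\le\tau_*=1.8840\ldots$, and $\tau_*$ is optimal on every non-flat one. We then prove a Baillon–Haddad theorem on the symmetric space of a complex reductive group: the inequality holds for the gradient of every plurisubharmonic function with Hessian at most $L$. In particular, gradient descent for Kempf–Ness functions, which covers operator and tensor scaling, is nonexpansive at its usual step size. As applications, we remove the residual condition from a viscosity iteration method for such fields and determine the linear drift of random forward iterations.

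**Keywords.** Forward step; Nonexpansive mapping; Cocoercive vector field; Plurisubharmonic function; Viscosity iteration method; Hadamard manifold.

## 1. Introduction

In 1977, Baillon and Haddad [4] proved that the gradient of a convex function on a Hilbert space is cocoercive as soon as it is Lipschitz. An operator $A$ is $1/L$-cocoercive exactly when $I-\lambda A$ is nonexpansive for $0<\lambda\le 2/L$. These two facts make gradient descent and forward-backward splitting part of fixed point theory.

On a Hadamard manifold $\mathcal M$, the role of $I-\lambda A$ is played by the forward step
$$F^A_\lambda x:=\exp_x(-\lambda Ax).$$
Methods that combine it with the resolvent $J^B_\lambda$ of a monotone vector field were studied by Al-Homidan et al. [1] and Chang et al. [8]. Recently, Ceng, Zeng and Zhao [7] considered, on a possibly unbounded convex set $C$, the viscosity iteration
$$u_n=J^B_{\lambda_n}F^{A_n}_{\lambda_n}x_n,\qquad x_{n+1}=\exp_{f(x_n)}\big((1-\alpha_n)\exp^{-1}_{f(x_n)}TSu_n\big).\tag{1.1}$$
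Here $f$ is a contraction, $S$ is nonexpansive and $T$ is the resolvent of an equilibrium bifunction. Their theorem states that $\{x_n\}$ converges to a common solution if and only if $d(x_n,u_n)\to0$. Its main hypothesis is that
$$d(F^U_\lambda x,F^V_\mu y)\le(1-\rho)d(x,y)+\kappa|\lambda-\mu|+\xi\|Uy-Vy\|\tag{1.2}$$
for $x,y\in C$, $U,V\in\{A_i\}$ and $\lambda,\mu\in[\underline\lambda,\overline\lambda]$, where $\rho\in[0,1)$. On a nondegenerate interval of steps, (1.2) forces the fields to be bounded and their forward steps to be nonexpansive. Which vector fields have these properties, and do they include the fields met in applications?

The Hilbert space answer fails. Foglia and Colao [10, Section 5.1] gave a smooth convex function on the hyperbolic plane whose gradient step expands distances, and pointed out the lack of positive examples. Ghirardelli et al. [11] obtained sufficient conditions in constant curvature. In negative curvature, their step size depends on the curvature, on $\sup\|A\|$ and on a bound for an inverse of $\nabla A$. Nonexpansive gradient steps have also been constructed for neural networks in [15]. Both [11] and [15] use Jacobi fields, as we do.

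We answer the question for finite dimensional $\mathcal M$ and convex sets with nonempty interior, as follows.

(a) If $\mathcal M$ is symmetric or has pinched negative curvature, a bounded field $A$ has a nonexpansive forward step if and only if it is locally Lipschitz and, for some $L>0$,
$$\|\nabla_pA\|^2-\langle R(p,A)A,p\rangle\le L\langle\nabla_pA,p\rangle\tag{1.3}$$
for all tangent vectors $p$ at almost every point (Theorems 3.1 and 3.2). In particular, these fields form a convex cone.

(b) On symmetric spaces, a refined form of (1.3) gives nonexpansivity for $\lambda L\le\tau_*$, where
$$\tau_*:=\min_{t>0}\Big(\frac{2}{1+1/t-\coth t}-t\Big)=1.8840\ldots\tag{1.4}$$
This constant is optimal on every non-flat symmetric space, whatever its dimension, rank or curvature scale (Theorem 3.4).

(c) On the Hermitian positive definite matrices, and on the symmetric space of any complex reductive group, the refined inequality holds for the gradient of every $C^2$ *plurisubharmonic* function with Hessian at most $L$ (Theorem 3.3).

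Thus the Baillon–Haddad theorem holds on these spaces once convexity is strengthened to plurisubharmonicity. Many standard objectives have this stronger property, including all Kempf–Ness functions and the Brascamp–Lieb, Tyler and Karcher objectives. It follows that the first-order scaling algorithm of Bürgisser et al. [6] is the iteration of a nonexpansive mapping. To our knowledge, this was previously known only for the continuous-time flow (see [12]).

On symmetric spaces we also show that the condition $d(x_n,u_n)\to0$ of [7] holds automatically for the fields in (b) when $\overline\lambda L<\tau_*$. We make no claim about Hadamard manifolds that are neither symmetric nor pinched.

## 2. Preliminaries

Throughout, $\mathcal M$ is a finite dimensional Hadamard manifold and $C\subset\mathcal M$ is closed and geodesic convex with nonempty interior. We refer to [5, 18] for the geometry and write $\alpha x\oplus(1-\alpha)y:=\exp_x((1-\alpha)\exp_x^{-1}y)$. The distance between two geodesics is a convex function of their common parameter, and
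$$d^2(\alpha x\oplus(1-\alpha)y,z)\le\alpha d^2(x,z)+(1-\alpha)d^2(y,z)-\alpha(1-\alpha)d^2(x,y),\tag{2.1}$$
$$\|\exp_z^{-1}x-\exp_z^{-1}y\|\le d(x,y).\tag{2.2}$$

Let $R$ be the curvature tensor. For $a\in T_x\mathcal M$, let $W_a$ be the square root of the positive semidefinite operator $v\mapsto-R(v,a)a$. Then $W_{sa}=|s|W_a$, $W_aa=0$ and
$$\|W_av\|^2=-\langle R(v,a)a,v\rangle=\|W_va\|^2.\tag{2.3}$$
The manifold is *symmetric* if $R$ is parallel, and *pinched* if its sectional curvature lies in $[-k^2,-k_0^2]$ with $k_0>0$. In both cases $-k^2$, with $k\ge0$, denotes the infimum of the sectional curvature, so that $\|W_a\|\le k\|a\|$.

A field $A$ is locally Lipschitz if and only if $F_\lambda^A$ is. At a point $x$ of differentiability, $dF^A_\lambda(p)=J(1)$, where $J$ is the Jacobi field along $s\mapsto F^A_{s\lambda}x$ with
$$J(0)=p,\qquad J'(0)=-\lambda\nabla_pA.\tag{2.4}$$
Since $C$ is convex with dense interior, a locally Lipschitz mapping on $C$ has Lipschitz constant at most $c$ if and only if its differential has norm at most $c$ almost everywhere.

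**Definition 2.1.** A locally Lipschitz vector field $A$ on $C$ is *curvature-cocoercive with constant* $L>0$, written $A\in\mathcal C_L$, if for almost every $x\in C$
$$\langle\nabla_{v-w}A,v+w\rangle+L\|w\|^2\ge\frac1L\|W_{Ax}v\|^2\qquad\forall v,w\in T_x\mathcal M.\tag{2.5}$$

In flat space, (2.5) is exactly $1/L$-cocoercivity, as the proof of (iii) below shows.

**Lemma 2.2.** (i) *We have $\mathcal C_L\subset\mathcal C_{L'}$ for $L\le L'$, $s\,\mathcal C_L=\mathcal C_{sL}$ for $s>0$, and $\mathcal C_{L_1}+\mathcal C_{L_2}\subset\mathcal C_{L_1+L_2}$.*

(ii) *If $\nabla A$ is self-adjoint, then (2.5) means $W_A^2/L\le\nabla A\le LI$.*

(iii) *If $A\in\mathcal C_L$, then $\|\nabla_pA\|^2$ and $\|W_Ap\|^2$ are each at most $L\langle\nabla_pA,p\rangle$, so (1.3) holds with constant $2L$. Conversely, a locally Lipschitz field satisfying (1.3) belongs to $\mathcal C_{2L}$.*

*Proof.* (i) Only the sum needs comment. By (2.3), $a\mapsto\|W_av\|$ is a seminorm, and $(s_1+s_2)^2/(L_1+L_2)\le s_1^2/L_1+s_2^2/L_2$.

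(ii) In this case the mixed terms in (2.5) cancel.

(iii) With $p=v-w$, the left side of (2.5) is $\langle\nabla_pA,p+2w\rangle+L\|w\|^2$. Its minimum over $w$ is $\langle\nabla_pA,p\rangle-\|\nabla_pA\|^2/L$, which gives the first bound. Taking $w=0$ gives the second.

Conversely, (1.3) yields $\|W_Ap\|^2\le L\|\nabla_pA\|\|p\|-\|\nabla_pA\|^2\le L^2\|p\|^2/4$. Hence
$$\langle\nabla_pA,p+2w\rangle+2L\|w\|^2-\frac{\|W_A(p+w)\|^2}{2L}\ge\frac{\|\nabla_pA\|^2}L-2\|\nabla_pA\|\|w\|+\frac{7L}4\|w\|^2\ge0.\qquad\square$$

The constant $\tau_*$ comes from a family of binary quadratic forms. For $t\ge0$ and $\tau>0$, put $c=t\coth t$ (with $c=1$ at $t=0$) and
$$\mathcal G_{t,\tau}(v,w):=\frac{t^2}\tau v^2-\tau w^2+\frac12\big(v-w-c(v+w)\big)^2-\frac{t^2}2(v+w)^2,\qquad v,w\in\mathbf R.$$

**Lemma 2.3.** *The minimum in (1.4) is attained at some $t_*\in(0,\tau_*)$, and $1<\tau_*<2$. Moreover:*

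(i) *$\mathcal G_{t,\tau}\ge0$ for all $t\ge0$ if $\tau\le\tau_*$;*

(ii) *$\mathcal G_{t_*,\tau}$ takes a negative value if $\tau_*<\tau<2$;*

(iii) *$\mathcal G_{t,\tau}\le0$ if $\tau\ge2+t$.*

*Proof.* Since $\mathcal G_{0,\tau}=(2-\tau)w^2$, we may take $t>0$. Put
$$\ell=\coth t-\frac1t,\qquad h_-=\frac2{1-\ell}-t,\qquad h_+=\frac2{1+\ell}+t.$$
We have the standard bounds $0<\ell\le t/3$. Also $\ell\le t/(1+t)$, because $e^{2t}-1\ge2t+2t^2$, and $1-\ell<1/t$, because $\coth t>1$. Therefore
$$\max\{t,2-t\}<h_-\le2+t,\qquad 2<h_+<2+t.$$
As $h_-=2-t/3+O(t^2)$ near $0$, the assertions about $\tau_*=\min h_-$ follow.

Write $2\mathcal G_{t,\tau}=\alpha v^2+2\beta vw+\gamma w^2$. Then
$$\alpha=t^2\Big(\frac2\tau-1+\ell^2\Big),\qquad\beta=t\ell(2+t\ell)-t^2,\qquad\gamma=(2+t\ell)^2-t^2-2\tau,$$
and expanding gives
$$\alpha\gamma-\beta^2=\frac{2t^2}\tau\big[(2+t\ell)^2-t^2-4\tau+(1-\ell^2)\tau^2\big]=\frac{2t^2(1-\ell^2)}\tau(h_--\tau)(h_+-\tau).$$
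In case (i) this determinant is nonnegative and $\alpha>0$. In case (ii) it is negative. In case (iii) it is nonnegative, and $\alpha<0$ because $\tau>(h_-+h_+)/2=2/(1-\ell^2)$. $\square$

We next recall the symmetric spaces that occur in scaling problems. Let $G\subset GL_m(\mathbf C)$ be a connected complex algebraic group closed under $g\mapsto g^*$. Its Lie algebra is $\mathfrak p\oplus i\mathfrak p$, where $\mathfrak p$ consists of its Hermitian elements. The set
$$\mathcal M_G:=\{g^*g:g\in G\},\qquad\langle X,Y\rangle_x=\operatorname{tr}(x^{-1}Xx^{-1}Y),$$
is a symmetric Hadamard manifold. The maps $x\mapsto g^*xg$ are isometries, and the geodesics are $s\mapsto g^*e^{sX}g$ with $X\in\mathfrak p$. For $G=GL_m(\mathbf C)$ we obtain all positive definite matrices.

At the identity, $R(X,Y)Z=-\frac14[[X,Y],Z]$. Hence the skew-adjoint operator $\Gamma_aX:=\frac i2[a,X]$ on $\mathfrak p$ satisfies
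$$W_a^2=-\Gamma_a^2.\tag{2.6}$$
We transport $\Gamma$ to the other points by the action of $G$.

A $C^2$ function $\varphi$ on an open subset of $\mathcal M_G$ is called *plurisubharmonic* if $g\mapsto\varphi(g^*g)$ is plurisubharmonic. Such functions are known to be geodesic convex (see [3]). We need the whole Levi form, so we include this classical computation.

**Lemma 2.4.** *Put $a=\nabla\varphi$ and $Q=\nabla^2\varphi$. Then $\varphi$ is plurisubharmonic if and only if, at every point,*
$$\langle QX,X\rangle+\langle QY,Y\rangle+2\langle\Gamma_aX,Y\rangle\ge0\qquad\forall X,Y.\tag{2.7}$$
*This form is nonnegative if $Q\ge W_a$, and positive definite if $Q>W_a$.*

*Proof.* Right translations of $G$ are holomorphic, so we may work at the identity. For $Z=X+iY$ with $X,Y\in\mathfrak p$, the Campbell–Hausdorff formula gives
$$e^{sZ^*/2}e^{sZ/2}=\exp\big(sX+\tfrac{s^2}4\,i[X,Y]+O(s^3)\big).$$
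The second derivative of $\varphi$ along this curve at $s=0$ is $\langle QX,X\rangle+\langle\Gamma_aX,Y\rangle$. Replacing $Z$ by $iZ$ gives $\langle QY,Y\rangle+\langle\Gamma_aX,Y\rangle$. The sum is the Laplacian at $0$ of the lifted function along the holomorphic curve $\zeta\mapsto e^{\zeta Z/2}$. This proves the equivalence.

Finally, $\Gamma_a$ is normal with modulus $W_a$, so $2|\langle\Gamma_aX,Y\rangle|\le\langle W_aX,X\rangle+\langle W_aY,Y\rangle$. $\square$

A mapping $T$ is *firmly nonexpansive* if $s\mapsto d((1-s)x\oplus sTx,(1-s)y\oplus sTy)$ is nonincreasing on $[0,1]$ for all $x,y$. In that case (see [7, Lemma 2.6])
$$d^2(Tx,p)\le d^2(x,p)-d^2(Tx,x)\qquad\forall p\in\operatorname{Fix}(T).\tag{2.8}$$
The resolvent of a monotone set-valued field $B$ is defined by $u=J^B_\lambda x\Leftrightarrow\exp_u^{-1}x\in\lambda Bu$. Thus $\operatorname{Fix}(J_\lambda^BF_\lambda^A)=(A+B)^{-1}0$.

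**Lemma 2.5** (see [1, 14]). *If $B$ is monotone and its resolvents are defined on all of $\mathcal M$, then they are single-valued and firmly nonexpansive, and $d(J^B_\lambda x,J^B_\mu x)\le\frac{|\lambda-\mu|}{\lambda}d(x,J^B_\lambda x)$.*

**Lemma 2.6** (see [19]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\theta_n)a_n+\theta_n\beta_n+\varepsilon_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, $\limsup\beta_n\le0$ and $\sum|\varepsilon_n|<\infty$. Then $a_n\to0$.*

## 3. Nonexpansivity and Convergence Criteria

We first characterize nonexpansive forward steps and then return to algorithm (1.1).

**Theorem 3.1.** *Let $\mathcal M$ be symmetric and let $A$ be a vector field on $C$.*

(i) *If $A\in\mathcal C_L$ and $0<\lambda L\le\tau_*$, then $F^A_\lambda$ is nonexpansive. More precisely, if $\eta\ge0$ and $\langle\nabla_pA,p\rangle\ge\eta\|p\|^2$ almost everywhere, then*
$$d^2(F^A_\lambda x,F^A_\lambda y)\le\Big(1-2\lambda\eta\,\frac{\tau_*-\lambda L}{\tau_*+\lambda L}\Big)d^2(x,y)\qquad\forall x,y\in C.\tag{3.1}$$

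(ii) *If $\|A\|\le\kappa$ and $F^A_\lambda$ is nonexpansive for some $\lambda>0$, then $A\in\mathcal C_L$ with $L=2/\lambda+k\kappa$.*

*Proof.* Fix a point $x$ of differentiability, and put $Q=\lambda\nabla A$, $W=\lambda W_{Ax}$ and $\Sigma=\sinh(W)/W$. In a parallel frame the Jacobi equation is $J''=W^2J$. By (2.4), $dF_\lambda^A$ is therefore, up to parallel transport,
$$D=\cosh W-\Sigma Q.$$
For $\tau>0$ define
$$\mathcal B_\tau(v,w):=\langle Q(v-w),v+w\rangle+\tau\|w\|^2-\tau^{-1}\|Wv\|^2.$$
Condition (2.5) says that $\mathcal B_{\lambda L}\ge0$.

**Step 1.** Let $v_j,w_j$ be the coordinates of $v,w$ in an orthonormal eigenbasis of $W$, with eigenvalues $t_j$. Put $p=v-w$, $q=v+w$ and $y=\Sigma^{-1}q$. We claim that, for every $\tau>0$,
$$\tfrac12\|p\|^2+\tfrac12\|y\|^2-\langle Dp,y\rangle=\mathcal B_\tau(v,w)+\sum_j\mathcal G_{t_j,\tau}(v_j,w_j).\tag{3.2}$$
Indeed, with $c_j=t_j\coth t_j$, the operators $\Sigma^{-1}\cosh W$ and $\Sigma^{-2}$ have eigenvalues $c_j$ and $c_j^2-t_j^2$. So the left side equals
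$$\langle Qp,q\rangle+\tfrac12\sum_j\big[(p_j-c_jq_j)^2-t_j^2q_j^2\big],$$
which is the right side. Note that $(v,w)\mapsto(p,y)$ is a bijection.

**Step 2.** We prove (i). Put $\tau=\lambda L$ and $\theta=\tau/\tau_*\le1$. Then
$$\mathcal B_{\tau_*}=\theta\mathcal B_\tau+(1-\theta)\big[\langle Qp,p+2w\rangle+(\tau_*+\tau)\|w\|^2\big].$$
The bracket is at least $\langle Qp,p\rangle-\|Qp\|^2/(\tau_*+\tau)$, and $\|Qp\|^2\le\tau\langle Qp,p\rangle$ by Lemma 2.2(iii). Hence
$$\mathcal B_{\tau_*}\ge\frac{\tau_*-\tau}{\tau_*+\tau}\langle Qp,p\rangle\ge0.$$
Apply (3.2) with parameter $\tau_*$ and $y=Dp$. Lemma 2.3(i) gives
$$\|Dp\|^2\le\|p\|^2-2\,\frac{\tau_*-\tau}{\tau_*+\tau}\langle Qp,p\rangle,$$
and (3.1) follows.

**Step 3.** We prove (ii). Now $A$ is locally Lipschitz and $\|D\|\le1$, so the left side of (3.2) is nonnegative. For $\tau=2+\lambda k\kappa$, each $\mathcal G_{t_j,\tau}$ is nonpositive by Lemma 2.3(iii). Thus $\mathcal B_\tau\ge0$. $\square$

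**Theorem 3.2.** *Let $\mathcal M$ be pinched, $\|A\|\le\kappa$ on $C$ and $\lambda>0$. Put $\Lambda=k^2/k_0^2$ and $\Theta=\Lambda e^{2\lambda k\kappa\sqrt\Lambda}$. If $A\in\mathcal C_L$ and $\lambda L\Theta\le1$, then $F_\lambda^A$ is nonexpansive. If $F^A_\lambda$ is nonexpansive, then $A\in\mathcal C_{4\Theta/\lambda}$.*

*Proof.* In a parallel frame the field (2.4) satisfies $J''=K(s)J$, where $K(0)=\lambda^2W_{Ax}^2$. Put $\omega=\lambda k\kappa$. Pinching gives
$$\Lambda^{-1}K(0)\le K(s)\le\Lambda K(0),\qquad 0\le K(s)\le\omega^2I.$$
In particular, $\|K(s)J\|^2\le\omega^2\Lambda\langle K(0)J,J\rangle$. So $E=\|J'\|^2+\langle K(0)J,J\rangle$ satisfies
$$|E'|=2|\langle J',(K(s)+K(0))J\rangle|\le2\omega\sqrt\Lambda\,E.$$
It follows that $(\frac12\|J\|^2)''=\|J'\|^2+\langle K(s)J,J\rangle$ lies between $E(0)/\Theta$ and $\Theta E(0)$ on $[0,1]$. By Taylor's formula,
$$\|J(1)\|^2-\|p\|^2=-2\lambda\langle\nabla_pA,p\rangle+\vartheta\lambda^2\big(\|\nabla_pA\|^2+\|W_Ap\|^2\big)$$
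for some $\vartheta\in[1/\Theta,\Theta]$. Both assertions now follow from Lemma 2.2(iii). $\square$

The next result is our Baillon–Haddad theorem. It needs no bound on the gradient and no strong convexity.

**Theorem 3.3.** *Let $\mathcal M=\mathcal M_G$. Let $\varphi$ be $C^2$ and plurisubharmonic on a neighborhood of $C$, with $\nabla^2\varphi\le LI$ on $C$. Then $\nabla\varphi\in\mathcal C_L$. Consequently, $x\mapsto\exp_x(-\lambda\nabla\varphi(x))$ is nonexpansive on $C$ for $0<\lambda\le\tau_*/L$.*

*Proof.* Take $Y=-\Gamma_aX/L$ in (2.7). Since $\langle QY,Y\rangle\le L\|Y\|^2$, we obtain from (2.6) that
$$\langle QX,X\rangle\ge\frac2L\|\Gamma_aX\|^2-\frac1L\|\Gamma_aX\|^2=\frac1L\|W_aX\|^2.$$
Now apply Lemma 2.2(ii) and Theorem 3.1(i). $\square$

**Theorem 3.4.** *Let $C=\mathcal M$ be symmetric and not flat, and let $\lambda L>\tau_*$. Then there is a smooth function $\varphi$ with bounded gradient such that $\nabla\varphi\in\mathcal C_L$ and $F_\lambda^{\nabla\varphi}$ is not nonexpansive. If $\mathcal M=\mathcal M_G$, then $\varphi$ can be chosen plurisubharmonic.*

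*Proof.* After rescaling $\varphi$ and decreasing $L$, we may assume $\lambda=1$ and $L=\tau\in(\tau_*,2)$. Let $\mathcal U$ be the set of triples $(x,a,Q)$, with $a\in T_x\mathcal M$ and $Q$ self-adjoint, such that $W_a^2/\tau<Q<\tau I$. If $\mathcal M=\mathcal M_G$, we also require the form (2.7) to be positive definite. The set $\mathcal U$ is open, and it is convex in $Q$. It suffices to find $\varphi$ with bounded gradient such that $(x,\nabla\varphi,\nabla^2\varphi)\in\mathcal U$ everywhere and $\|D\|>1$ somewhere.

**Step 1.** We construct a reference function. Choose $b,s>0$ with $t_*<bk$ and $bk+b/s<\tau$. Fix $o\in\mathcal M$ and put $\varphi_0=\psi(r)$, where $r=d(\cdot,o)$ and $\psi(r)=b\sqrt{s^2+r^2}$.

The Hessian of $\varphi_0$ equals $(b/s)I$ at $o$. Elsewhere it equals $\psi''$ in the radial direction and $\psi'W_{\nabla r}\coth(rW_{\nabla r})$ on its orthogonal complement. We have $\theta<\theta\coth(r\theta)\le\theta+1/r$ for $\theta\ge0$, while $\psi''$ and $\psi'/r$ lie in $(0,b/s]$. Hence
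$$W_{\nabla\varphi_0}<\nabla^2\varphi_0\le W_{\nabla\varphi_0}+(b/s)I<\tau I.$$
With Lemma 2.4, this shows that all triples of $\varphi_0$ lie in $\mathcal U$.

Along a ray from $o$ on which $\|W_{\nabla r}\|=k$, the number $k\psi'$ takes every value in $(0,bk)$. So there is a point $x$ at which $W:=W_a$, with $a=\nabla\varphi_0(x)$, has largest eigenvalue $t_*$. Put $Q_0=\nabla^2\varphi_0(x)$.

**Step 2.** We claim that $\|D\|>1$ for some $Q_1$ with $(x,a,Q_1)\in\mathcal U$. Take unit vectors with $We_0=0$ and $We_1=t_*e_1$. By Lemma 2.3(ii), there are $v_1,w_1$ with $\mathcal G_{t_*,\tau}(v_1,w_1)<0$. For $v_0>0$ put
$$v=v_0e_0+v_1e_1,\quad w=w_1e_1,\quad H=\tau I-W^2/\tau>0,\quad z=\frac{Hv}{\langle Hv,v\rangle^{1/2}},\quad Q=\tau I-z\otimes z.$$
Then $\mathcal B_\tau(v,w)=\langle z,w\rangle^2\to0$ as $v_0\to\infty$, and $\mathcal G_{0,\tau}(v_0,0)=0$. For large $v_0$ the right side of (3.2) is negative, and so $\|D\|>1$.

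Since $\langle H^{-1}z,z\rangle=1$, we have $W^2/\tau\le Q\le\tau I$. If $\mathcal M=\mathcal M_G$, consider the positive definite operator
$$P=\begin{pmatrix}\tau I&-\Gamma_a\\ \Gamma_a&\tau I\end{pmatrix},\qquad P^{-1}=(\tau^2I-W^2)^{-1}\begin{pmatrix}\tau I&\Gamma_a\\-\Gamma_a&\tau I\end{pmatrix}.$$
The vectors $(z,0)$ and $(0,z)$ are orthonormal for the inner product defined by $P^{-1}$. Bessel's inequality, applied to $P(X,Y)$, gives
$$\langle z,X\rangle^2+\langle z,Y\rangle^2\le\tau\|X\|^2+\tau\|Y\|^2+2\langle\Gamma_aX,Y\rangle,$$
which is (2.7) for $Q$. Thus $Q_1=(1-\theta)Q+\theta Q_0$ has the required properties for small $\theta>0$.

**Step 3.** We insert the Hessian $Q_1$ at $x$. Given $\varepsilon>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$ and satisfies $r|\chi'(r)|+r^2|\chi''(r)|\le\varepsilon$. A slowly varying function of $\log r$ will do. In normal coordinates $u$ at $x$, set
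$$\varphi=\varphi_0+\tfrac12\chi(\|u\|)\langle(Q_1-Q_0)u,u\rangle.$$
For $\|u\|\le\varepsilon$, the triples of $\varphi$ lie within $O(\varepsilon)$ of the compact segment from $(x,a,Q_0)$ to $(x,a,Q_1)$. They therefore lie in $\mathcal U$ when $\varepsilon$ is small. Elsewhere $\varphi=\varphi_0$, and the triple at $x$ is $(x,a,Q_1)$. $\square$

We can now say exactly what hypothesis (1.2) means.

**Corollary 3.5.** *Let $\mathcal M$ be symmetric or pinched. A family $\{A_i\}$ satisfies (1.2) for some constants $\rho,\kappa,\xi$ and some $0<\underline\lambda<\overline\lambda$ if and only if it is uniformly bounded and contained in one class $\mathcal C_L$.*

*Proof.* In (1.2), taking $x=y$ and $U=V$ gives $\|U\|\le\kappa$. Taking $\lambda=\mu$ and $U=V$ shows that $F_\lambda^U$ is nonexpansive. Theorems 3.1 and 3.2 then give a common $L$.

Conversely, let $\|A_i\|\le\kappa$ and $A_i\in\mathcal C_L$. The same theorems give nonexpansivity for all $\lambda$ up to some $\overline\lambda$. By the Rauch comparison theorem, $\exp_y$ is Lipschitz on the ball of radius $\overline\lambda\kappa$, uniformly in $y$. The triangle inequality now gives (1.2) with $\rho=0$. $\square$

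**Corollary 3.6.** *Let $\mathcal M$ be symmetric, let $S_i:C\to\mathcal M$ $(i\ge0)$ be nonexpansive with $d(x,S_ix)\le\kappa$, and let $w_i\ge0$ with $\sum w_i=1$. Then*
$$x\mapsto\exp_x\Big(\theta\sum_iw_i\exp_x^{-1}S_ix\Big)$$
*is nonexpansive for $0\le\theta\le\tau_*/(2+k\kappa)$.*

*Proof.* The fields $-\exp_x^{-1}S_ix$ lie in $\mathcal C_{2+k\kappa}$ by Theorem 3.1(ii). So do their finite weighted sums, by Lemma 2.2(i). Apply Theorem 3.1(i) and pass to the pointwise limit. $\square$

For algorithm (1.1) we make the following assumptions.

* $\mathcal M$ is symmetric, $f:C\to C$ is a contraction with coefficient $\delta<1$, $S:C\to C$ is nonexpansive, and $T:C\to C$ is firmly nonexpansive. For example, $T$ may be the resolvent of a monotone equilibrium bifunction [9], provided it is defined on all of $C$.
* $B$ is monotone with domain in $C$, and its resolvents are defined on all of $\mathcal M$.
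* $A_n\in\mathcal C_L$ for all $n$, and $\sum_n\sup_K\|A_n-A_{n-1}\|<\infty$ for every bounded $K\subset C$.
* The limit $A=\lim A_n$ satisfies $(A+B)^{-1}0=\bigcap_n(A_n+B)^{-1}0$, and $\Omega:=\operatorname{Fix}(S)\cap\operatorname{Fix}(T)\cap(A+B)^{-1}0\ne\emptyset$.

**Theorem 3.7.** *Under these assumptions, let $\{\alpha_n\}\subset(0,1]$ and $\{\lambda_n\}\subset[\underline\lambda,\overline\lambda]\subset(0,\tau_*/L)$ satisfy*

(i) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_n-\alpha_{n-1}|<\infty$;*

(ii) *$\sum|\lambda_n-\lambda_{n-1}|<\infty$.*

*Then, for every $x_0\in C$, the sequence (1.1) converges to $x^*=P_\Omega f(x^*)$, and $d(x_n,u_n)\to0$.*

*Proof.* Put $\lambda=\lim\lambda_n$, $U=J^B_\lambda F^A_\lambda$, $V=TSU$ and $V_n=TSJ^B_{\lambda_n}F^{A_n}_{\lambda_n}$. By Theorem 3.1, each $V_n$ is nonexpansive. Passing to the limit, $F^A_s$ is nonexpansive for $0\le s\le\tau_*/L$. Steps 2 and 3 below follow the usual scheme of [2, 7].

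**Step 1.** We claim that $\operatorname{Fix}(V)=\Omega$. One inclusion is clear. For the other, let $Vx=x$ and $p\in\Omega$. Then
$$d(x,p)\le d(SUx,p)\le d(Ux,p)\le d(F_\lambda^Ax,F_\lambda^Ap)\le d(x,p),$$
so equality holds throughout.

Put $\gamma(s)=F^A_{s\lambda}p$ and $\sigma_1(s)=F^A_{s\lambda}x$, and let $\sigma_2:[0,1]\to\mathcal M$ be the geodesic from $Ux$ to $F^A_\lambda x$. The convex function $d(\sigma_1,\gamma)$ attains its maximum over $[0,\tau_*/(\lambda L)]$ at the interior point $1$, so it is constant. The function $d(\sigma_2,\gamma)$ is monotone by Lemma 2.5 and has equal end values, so it is constant too.

Let $c$ be the geodesic from $\gamma(s)$ to $\sigma_j(s)$ and let $J=\partial_sc$. The second variation formula gives
$$0=\frac{d^2}{ds^2}\,\tfrac12d^2(\sigma_j,\gamma)=\int_0^1\big(\|J'\|^2+\|W_{\dot c}J\|^2\big),$$
so $J$ is parallel. Thus $\dot\sigma_1(1)$ and $\dot\sigma_2(1)$ both equal the parallel transport of $\dot\gamma(1)$ to $F_\lambda^Ax$. Hence $\sigma_1=\sigma_2$ and $Ux=x$. Finally, (2.8) gives $TSx=Sx$, and so $x=Sx=Tx$.

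In particular, $\Omega$ is closed and convex, and the contraction $P_\Omega f$ has a unique fixed point $x^*$.

**Step 2.** We claim that all cluster points of $\{x_n\}$ lie in $\Omega$. By induction,
$$d(x_n,x^*)\le\max\{d(x_0,x^*),\,d(f(x^*),x^*)/(1-\delta)\}.$$
So $\{x_n\}$ lies in a compact set $K\subset C$. Lemma 2.5, condition (ii) and the local Lipschitz continuity of $\exp$ show that $\sum_n\sup_{x\in K}d(V_nx,V_{n-1}x)<\infty$ and that $V_n\to V$ uniformly on $K$. By convexity of the distance and condition (i),
$$d(x_{n+1},x_n)\le(1-(1-\delta)\alpha_n)d(x_n,x_{n-1})+\varepsilon_n,\qquad\sum|\varepsilon_n|<\infty.$$
Lemma 2.6 gives $d(x_{n+1},x_n)\to0$. Since $d(x_{n+1},V_nx_n)=O(\alpha_n)$, we get $d(x_n,Vx_n)\to0$, and Step 1 proves the claim.

**Step 3.** We claim that $a_n:=d(x_n,x^*)\to0$. Put $\beta_n=\langle\exp^{-1}_{x^*}f(x^*),\exp^{-1}_{x^*}V_nx_n\rangle$. Step 2 and the variational characterization of $P_\Omega$ give $\limsup\beta_n\le0$. For $z_n=\alpha_nf(x^*)\oplus(1-\alpha_n)V_nx_n$, inequalities (2.1) and (2.2) yield
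$$d^2(z_n,x^*)\le(1-\alpha_n)^2a_n^2+2\alpha_n\beta_n+O(\alpha_n^2).$$
Also $a_{n+1}\le d(z_n,x^*)+\alpha_n\delta a_n$ and $d(z_n,x^*)\le a_n+O(\alpha_n)$. Hence
$$a_{n+1}^2\le(1-2(1-\delta)\alpha_n)a_n^2+2\alpha_n\beta_n+O(\alpha_n^2),$$
and Lemma 2.6 applies for large $n$. Finally, $d(x_n,u_n)\le2a_n\to0$. $\square$

**Remark 3.8.** These results compare with earlier work as follows.

(i) On symmetric spaces, Theorem 3.7 replaces hypothesis (1.2) of [7, Theorem 3.4] by a pointwise condition. It allows unbounded fields and obtains $d(x_n,u_n)\to0$ as a conclusion.

(ii) In contrast with [11, Theorem 9], Theorem 3.1 has a converse, covers higher rank and requires no invertibility of $\nabla A$. Its step size depends only on $L$.

(iii) Theorem 3.3 fails for merely convex functions at every step size, on every non-flat $\mathcal M_G$. To see this, repeat the proof of Theorem 3.4 with any $\tau>0$, any $t\in(0,\tau)$ in place of $t_*$, the set $\mathcal U=\{0<Q<\tau I\}$ and $Q=0$, for which $D=\cosh W$. This agrees with the example in [10].

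## 4. Applications

### 4.1. Minimization and scaling problems

Let $\pi$ be a nontrivial holomorphic representation of $G$ on a finite dimensional Hilbert space, with $\pi(g^*)=\pi(g)^*$. Its weight norm is
$$N=\max\{\|d\pi(X)\|_{\rm op}:X\in\mathfrak p,\ \|X\|=1\}.$$
For $u\ne0$, the Kempf–Ness function $\varphi_u$ and the moment map $\mu(u)\in\mathfrak p$ are defined by
$$\varphi_u(g^*g)=\log\|\pi(g)u\|^2,\qquad\operatorname{tr}(\mu(u)X)=\frac{\langle d\pi(X)u,u\rangle}{\|u\|^2}.$$
Minimizing $\varphi_u$ includes matrix, operator and tensor scaling [6]. The gradient step is
$$g\mapsto e^{-\lambda\mu(\pi(g)u)/2}g,\tag{4.1}$$
and $\lambda=1/N^2$ gives the first-order algorithm of [6].

**Theorem 4.1.** *On $\mathcal M_G$ we have $\|\nabla\varphi_u\|\le N$ and $\nabla\varphi_u\in\mathcal C_{N^2}$. Hence (4.1) induces a nonexpansive self-mapping of $\mathcal M_G$ for $0<\lambda\le\tau_*/N^2$.*

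*Proof.* The logarithm of the norm of a nonvanishing holomorphic map is plurisubharmonic, so $\varphi_u$ is plurisubharmonic. The first two derivatives of $s\mapsto\varphi_u(g^*e^{sX}g)$ at $0$ are the mean and the variance of the Hermitian operator $d\pi(X)$ in the unit vector proportional to $\pi(g)u$. They are bounded by $N\|X\|$ and $N^2\|X\|^2$. Apply Theorem 3.3. $\square$

In this case (2.7) is the uncertainty relation for the observables $d\pi(X)$ and $d\pi(Y)$. By Corollary 3.5, every family of Kempf–Ness gradients with bounded weight norms satisfies (1.2) on the whole of $\mathcal M_G$. Errors committed along a run of (4.1) are also never amplified, whether or not a minimizer exists.

Theorem 3.3 covers two further standard objectives on positive definite matrices.

* Let $\varphi(x)=\sum_jc_j\log\det(K_j^*xK_j)-\log\det x$, with finitely many $c_j>0$ and injective matrices $K_j$. This is the Brascamp–Lieb objective, and Tyler's objective is a case in which the $K_j$ are columns. It is plurisubharmonic by the Cauchy–Binet formula, since $\log|\det g|^2$ is pluriharmonic. To bound its Hessian, reduce to $x=I$ and $K_j^*K_j=I$. The $j$-th logarithm then has second derivative $\operatorname{tr}(K_j^*X^2K_j)-\operatorname{tr}((K_j^*XK_j)^2)\le\|X\|^2$. So one may take $L=\sum_jc_j$.

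* Let $\varphi=\frac12\sum_jw_jd^2(\cdot,y_j)$ be the Karcher objective, with finitely many weights $w_j\ge0$ summing to $1$. A function $\frac12d^2(\cdot,y)$ with gradient $a$ has Hessian $W_a\coth W_a$, which dominates both $W_a$ and $I$. So $\varphi$ is plurisubharmonic by Lemma 2.4. On any $C$ where $\nabla^2\varphi\le LI$, its gradient step is a contraction for $0<\lambda<\tau_*/L$, by (3.1) with $\eta=1$.

For real data these steps preserve the totally geodesic submanifold of real matrices. The conclusions then hold there too, with $L$ still a bound for the Hessian on the complex space.

### 4.2. Variational inequalities

Let $\mathrm{VI}(C,A)$ be the set of $x\in C$ such that $\langle Ax,\exp_x^{-1}y\rangle\ge0$ for all $y\in C$ (see [16]). For $A=\nabla\varphi_u$, this is a scaling problem with a convex constraint.

**Corollary 4.2.** *Let $\mathcal M$ be symmetric, $A\in\mathcal C_L$, $0<\lambda<\tau_*/L$ and $\mathrm{VI}(C,A)\neq\emptyset$. Put $U=P_CF_\lambda^A$ and, for $x_0\in C$,*
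$$x_{n+1}=\tfrac2{n+2}\,x_0\oplus\tfrac n{n+2}\,Ux_n.$$
*Then $x_n$ converges to the solution $x^*$ nearest to $x_0$, and $d(x_n,Ux_n)\le8d(x_0,x^*)/(n+2)$.*

*Proof.* Convergence is Theorem 3.7 with $A_n=A$, $S=T=I$, $f\equiv x_0$ and $B$ the normal cone of $C$. For the rate we use the argument of Sabach and Shtern [17]. Put $r=d(x_0,x^*)$ and $s_n=d(x_{n+1},x_n)$. Then $d(x_0,Ux_n)\le2r$, $s_0=0$ and
$$s_n\le\frac n{n+2}s_{n-1}+\frac{4r}{(n+1)(n+2)}.$$
So $(n+1)(n+2)s_n\le4rn$, and $d(x_n,Ux_n)\le s_n+4r/(n+2)$ gives the bound. $\square$

### 4.3. Countable families sampled at random

Finally, we drop the assumption that a solution exists. Karlsson and Margulis [13] showed that backward products of random nonexpansive mappings follow a geodesic ray, which is in general random. For the forward iteration below, the ray and the speed are determined by the mean field, even though the step size is constant.

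**Theorem 4.3.** *Let $C=\mathcal M$ be symmetric, and let $A_i\in\mathcal C_L$ and $\|A_i\|\le\kappa$ for $i\ge0$. Let $i_0,i_1,\dots$ be independent indices with common law $(w_i)$, and put $A=\sum w_iA_i$ and $\nu=\inf_{\mathcal M}\|A\|$. For each $x_0$ there is a unit speed ray $c$ from $x_0$, depending only on $A$ and $x_0$, such that for every $0<\lambda\le\tau_*/L$ the iteration $x_{n+1}=F_\lambda^{A_{i_n}}x_n$ satisfies*
$$d(x_n,c(\lambda\nu n))=o(n)\quad\text{almost surely.}$$

*Proof.* Write $F_i=F_\lambda^{A_i}$. By (2.2) and Theorem 3.1, $\|\exp_y^{-1}F_ix+\lambda A_iy\|\le d(x,y)$. Also $\|\exp^{-1}_yF_ix-\exp_y^{-1}x\|\le\lambda\kappa$. Squaring the first inequality and using the second, we get
$$d^2(F_ix,y)\le d^2(x,y)-2\lambda\langle A_iy,\exp_y^{-1}x\rangle+\lambda^2\kappa^2.$$
Let $\varrho=(s^2+d^2(\cdot,y))^{1/2}$ with $s\ge0$. Wherever $\varrho(x)>0$, concavity of the square root gives
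$$\sum_iw_i\varrho(F_ix)\le\varrho(x)+\frac{\lambda^2\kappa^2-2\lambda\langle Ay,\exp_y^{-1}x\rangle}{2\varrho(x)}.\tag{4.2}$$

**Step 1.** We claim that $\limsup d(x_n,x_0)/n\le\lambda\nu$ almost surely. For $s>0$, the last term of (4.2) is at most $\lambda\|Ay\|+\lambda^2\kappa^2/(2s)$. The increments of $\varrho(x_n)$ are bounded, so the strong law for martingale differences gives the same bound for $\limsup\varrho(x_n)/n$. Let $s\to\infty$ and $\|Ay\|\to\nu$ along sequences. This proves the claim, and also the theorem when $\nu=0$.

**Step 2.** Let $\nu>0$. The variational inequality for the continuous field $A$ on the closed ball of radius $r$ about $x_0$ has a solution $y_r$ [16]. Since $A$ has no zero, $y_r$ lies on the boundary sphere and $Ay_r$ points toward $x_0$. Along a subsequence $r\to\infty$, the segments from $x_0$ to $y_r$ converge to a ray $c$, and $d(\cdot,y_r)-r$ converges to its Busemann function $b$.

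For fixed $x$, the angle at $y_r$ between $x$ and $x_0$ tends to $0$. So (4.2), with $s=0$ and $y=y_r$, yields
$$\sum_iw_ib(F_ix)\le b(x)-\lambda\nu.$$
As in Step 1, $\limsup b(x_n)/n\le-\lambda\nu$ almost surely.

**Step 3.** By (2.1), the function $t\mapsto d^2(x,c(t))-t^2$ is convex, and its slope at infinity is $2b(x)$. Hence
$$d^2(x_n,c(t))\le d^2(x_n,x_0)+2t\,b(x_n)+t^2.$$
Take $t=\lambda\nu n$ and use Steps 1 and 2. $\square$

By Theorem 4.1, this applies to $A_i=\nabla\varphi_{u_i}$ for unit vectors $u_i$ in a fixed representation. Hirai and Sakabe [12, Theorem 3.7] proved that, when $\nu>0$, gradient descent with step $1/L$ on $\sum w_i\varphi_{u_i}$ converges at infinity to the optimal destabilizing direction, that is, the minimizer of the recession function. Applying Theorem 4.3 to the single field $A$ identifies this direction with the endpoint of $c$. The same direction is therefore found almost surely by evaluating only one randomly chosen moment map per step.
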